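# When Can a Trimmed Crowd Be Exactly Right?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimming an opinion pool can offset forecasters' overfitting and overconfidence. We ask whether the offset can ever be complete. Forecasters draw independent samples of size $n$ from a continuous one-parameter exponential family. They report by a common rule that is monotone in the sample mean and otherwise arbitrary. Can some such rule make a large crowd's pool equal the true distribution, whatever the parameter? For light-tailed likelihoods, including the normal and all bounded ones, this is impossible at every trimming level strictly between the mean and the median. For a gamma likelihood with shape $a$, it is possible at some such level if and only if the median of the sample mean is below $1-1/n$ times the true mean. That condition holds for some $n$ exactly when $a<1/3$. We then consider all pools that weight forecasts symmetrically by rank. Normal data admit only a one-parameter family, the probit pools. Only the mean and the median work for the normal and all gamma likelihoods at every sample size.

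**Keywords:** wisdom of crowds • trimmed opinion pool • calibration • exponential family • comparison of experiments

## 1. Introduction

A firm that pools probability forecasts has two levers. It chooses how the forecasts are combined, and through training and incentives it influences what its forecasters report. Research on trimming has concentrated on the first lever. The average of well-calibrated forecasts tends to be too disperse (Hora 2004, Gneiting and Ranjan 2013). In response, Hora et al. (2013) study the median forecast, and Jose et al. (2014) propose the trimmed opinion pool, which lies between the mean and the median.

Grushka-Cockayne et al. (2017), hereafter GJL, show why an intermediate pool can help. In their normal model, forecasters who overfit and are overconfident can leave the mean forecast with too high a hit rate and the median forecast with too low a hit rate. Some trimming level then corrects the hit rate of a given prediction interval. GJL remark that their limiting trimmed pool can come close to the true distribution but does not equal it.

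That remark concerns reports of one particular form, and reports can be changed. Contests alter them (Lichtendahl et al. 2013), and so does recalibrating each forecast before it is pooled (Turner et al. 2014). We therefore ask the reverse question. Given a pool, is there *any* way for forecasters to distort their reports so that a large crowd recovers the truth? We allow every common reporting rule under which a larger sample mean leads to a stochastically larger forecast. When such a rule succeeds, we call the pool attainable.

At the two ends of the trimming scale, classical estimation theory gives the answer. The mean calls for an unbiased estimate of the distribution function (Kolmogorov 1950). The median calls for a median-unbiased estimate (Lehmann and Romano 2005, Section 3.5). With normal or gamma data, suitable rules exist at both ends, so one might expect them to exist in between.

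We find that they often do not. No intermediate trimming level is attainable in any continuous, light-tailed, one-parameter exponential family. The pool's expected score then stays a fixed distance from ideal as the crowd grows, even if the rule is redesigned for each crowd size. Very skewed data behave differently. In the gamma family, we give a necessary and sufficient condition for some trimming level to be attainable, along with an explicit rule. The critical shape is $1/3$.

We also identify what can replace trimming. With normal data, the attainable symmetric rank weights form a one-parameter family of smooth weights that connects the mean to the median. Wherever the mean and median hit rates bracket the correct one in GJL's normal model, one member of this family gets every limiting hit rate right. No trimmed pool does so. Across normal and gamma likelihoods and all sample sizes, only the mean and the median survive. This characterization is statistical, in contrast to axiomatic ones such as McConway's (1981).

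The closest mathematical work is on the comparison of experiments (Blackwell 1953). Attainability requires that an untrimmed forecaster's signal can be garbled into a fresh observation. In location families, this reduces to a convolution equation (Boll 1955). Lehmann (1988) explains how restrictive that equation is for normal data, by way of Cramér's (1936) theorem, and our normal results use this argument. A general exponential family has no such reduction and needs a different proof. Bayarri and DeGroot (1987) and Di Tillio et al. (2021) compare selected samples with random ones, under selection from a fixed set and selection of the highest observations, respectively. To our knowledge, the general impossibility result, the gamma criterion, and the characterization of the mean and median are new.

## 2. Theoretical Forecasting Environment

As in GJL, $k$ forecasters each observe $n$ data points and forecast a further point $y$. Given a parameter $\theta$, all points are independent and have cumulative distribution function (cdf) $F_\theta$. We maintain two assumptions.

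**Assumption 1 (Likelihood).** *The likelihood is $f_\theta(y)=e^{\theta y-\kappa(\theta)}f_0(y)$, where $f_0$ is a density that is positive on an open interval $I$ and zero elsewhere. The parameter space $\Theta=\{\theta:\kappa(\theta)<\infty\}$ is open.*

Let $t_i$ be forecaster $i$'s sample mean, which is sufficient for $\theta$. Denote its cdf by $G_\theta$ and its quantile function by $Q_\theta$. For $0<u<1$, the quantile $Q_\theta(u)$ is continuous and strictly increasing in both arguments. It ranges over all of $I$ as $\theta$ ranges over $\Theta$.

**Assumption 2 (Reporting Rule).** *Forecaster $i$ reports the cdf $K(\cdot\mid t_i)$. The rule $K$ is common to all forecasters, and $K(z\mid t)$ is nonincreasing in $t$ for every $z$.*

The rule may depend on the prior, the likelihood, $n$, and the pool. It covers the overfit and overconfident reports in GJL's normal-normal and gamma-gamma information structures, as well as reports of any other shape.

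**Definition 1 (Rank-Weighted Pool).** Let $U$ be a random variable in $(0,1)$ with cdf $\Omega$, distributed symmetrically about $1/2$. At each $z$, the pool $\hat F_\Omega(z)$ puts weight $\Omega(i/k)-\Omega((i-1)/k)$ on the $i$th largest reported cdf value.

Such a pool is an ordered weighted average (Yager 1988) applied at each $z$. The linear opinion pool has $U$ uniform on $(0,1)$, and the median has $U=1/2$. The *$\alpha$-trimmed pool*, for $0<\alpha<1/2$, has $U$ uniform on $[\alpha,1-\alpha]$. It differs from GJL's version only in the rounding of $\alpha k$, which changes the cdf by $O(1/k)$ and affects none of our results.

By Assumption 2, $\hat F_\Omega(z)=E_U[K(z\mid t_{(\lceil kU\rceil)})]$, where $t_{(1)}\le\dots\le t_{(k)}$. If $U$ has a density or $K$ is continuous in $t$, the pool converges almost surely to $E[K(z\mid Q_\theta(U))]$ as $k$ grows.

**Definition 2 (Attainability).** A rule $K$ is *exact* for a pool if

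$$E[K(z\mid Q_\theta(U))]=F_\theta(z)\quad\text{for all }z\in\mathbb R\text{ and }\theta\in\Theta.\tag{1}$$

A pool is *attainable* if some rule satisfying Assumption 2 is exact for it.

**Example 1.** The median is always attainable. A forecaster reports $F_\theta$ for the $\theta$ that solves $Q_\theta(1/2)=t$.

For the linear pool, the conditional distribution of one data point given the sample mean satisfies (1). With normal data of precision $\lambda$, this report is normal with mean $t$ and variance $(1-1/n)/\lambda$. With gamma data of shape $a$, it is the distribution of $nt$ times a $\mathrm{Beta}(a,(n-1)a)$ variable. Both are point masses at $t$ when $n=1$, and both satisfy Assumption 2. □

An unattainable pool cannot be rescued by a sequence of approximate rules. To state this, we use $\int(\hat F_\Omega-F_\theta)^2dz$, the expected excess of the pool's continuous ranked probability score over that of the truth. This score is twice the linear quantile score integrated over all quantile levels. The appendix contains the proofs.

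**Proposition 1.** *Let $\theta$ have a prior with a positive density on $\Theta$. If a pool is not attainable, then*

$$\liminf_{k\to\infty}\ \inf_K\ E\int\big(\hat F_\Omega(z)-F_\theta(z)\big)^2dz>0,$$

*where the infimum is over all rules that satisfy Assumption 2.*

### 2.1. Light-Tailed Information Structures

Let $J(\theta)=\kappa(\theta)-\theta\kappa'(0)$, the Kullback–Leibler divergence between $f_0$ and $f_\theta$. We call a likelihood *light tailed* if

$$\frac{\log(1+|\kappa'(\theta)|)}{J(\theta)}\to0\quad\text{at both ends of }\Theta.\tag{2}$$

**Proposition 2.** *If the likelihood is light tailed, then the $\alpha$-trimmed pool is not attainable for any $0<\alpha<1/2$ and any $n\ge1$. Condition (2) holds whenever $\int e^{|y|^p}f_0(y)\,dy<\infty$ for some $p>1$. In particular, it holds for normal likelihoods and for all likelihoods with bounded support.*

The result requires no smoothness, symmetry, or unimodality of $f_0$. It applies to any training program, recalibration of individual reports, or incentive scheme that leads to reports satisfying Assumption 2.

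The obstacle is the sharp edge of the trimming window. As $\theta$ rises, some forecasters enter the window and others leave it. Their reports must balance for the pool to move correctly, and this ties together reports that are one window apart, across the whole parameter space. With light tails, the requirements coming from the two ends of that space are incompatible.

### 2.2. The Gamma-Gamma Information Structure

Now let the likelihood be gamma with known shape $a$ and unknown scale. Condition (2) fails here, because the ratio tends to $1/a$ as the scale grows. Let $Y_b$ denote a gamma variable with shape $b$ and unit scale, and define

$$\alpha_0=\Pr\big(Y_{na}>(n-1)a\big)=\Pr\Big(t_i>\big(1-\tfrac1n\big)E[y\mid\theta]\ \Big|\ \theta\Big).$$

**Proposition 3.** *With a gamma likelihood of shape $a$ and samples of size $n$, the following statements hold:*

(a) *If $\alpha_0<1/2$, the $\alpha$-trimmed pool is attainable for every $\alpha\in[\alpha_0,1/2)$.*

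(b) *If $\alpha_0\ge1/2$, the $\alpha$-trimmed pool is not attainable for any $\alpha\in(0,1/2)$.*

(c) *If $a\ge1/3$, case (b) applies for every $n$. If $a<1/3$, case (a) applies for all sufficiently large $n$.*

Thus some trimming level is attainable exactly when the median forecaster's sample mean falls short of the true mean by more than the fraction $1/n$. The exact rule in part (a) reports a scale mixture of gamma distributions with shape $a+1$, with scale proportional to the forecaster's sample mean. It gives no weight to the prior. The constant $1/3$ is the limiting gap between the mean and the median of $Y_b$ as $b$ grows.

**Example 2.** Let $n=2$. For $a=1/4$, we have $\alpha_0=2\Phi(-1/\sqrt2)\approx0.4795$, where $\Phi$ is the standard normal cdf. For $a=0.02$, we have $\alpha_0\approx0.127$, so trimming at 15% is attainable. For any fixed $n\ge2$, $\alpha_0\to0$ as $a\to0$. Hence every trimming level is attainable for sufficiently skewed data. In contrast, no level is attainable with exponential data, or with the shape $a=10$ of GJL's Example 3. □

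## 3. Alternatives to Trimming

For $s\ge0$, define the *probit pool with spread $s$* by $U=\Phi(sZ)$, where $Z$ is standard normal. For $s>0$, its weights come from

$$\Omega(u)=\Phi\big(\Phi^{-1}(u)/s\big).$$

The median has $s=0$, and the linear pool has $s=1$. Intermediate values discount extreme forecasts gradually.

### 3.1. The Normal-Normal Information Structure

**Proposition 4.** *With a normal likelihood of known precision $\lambda$, a rank-weighted pool is attainable if and only if it is a probit pool with $0\le s\le\sqrt n$. For almost every $t$, any exact rule reports the normal distribution with mean $t$ and variance $(1-s^2/n)/\lambda$.*

With normal data, then, an exact crowd *must* overfit and be overconfident. Its members ignore the prior, and they report less variance than a Bayesian forecaster would.

Probit pools also help when the firm cannot influence reports. In GJL's model, the unknown mean $\mu$ has a normal prior with mean $\mu_0$ and precision $m\lambda$. Each report is normal with mean $(1-w')\mu_0+w't_i$ and precision $\lambda'$. Assume $w'>0$, and put

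$$D=\frac{w'^2}{n\lambda},\qquad v=\frac{1+(1-w')^2/m}{\lambda},\qquad W=\frac{D}{v+D},\qquad C^2=\frac{1}{\lambda'(v+D)}.$$

Here $W$ is GJL's wisdom of the crowd in the large-crowd limit, and $C$ is their individual calibration coefficient. Let $H(u)$ be the probability, averaged over the prior, that $y$ falls in the limiting pool's central $1-2u$ prediction interval. The mean and median hit rates bracket $1-2u$ when $(1-C^2)/2<W<1-C^2$.

**Proposition 5.** *In this model, the following statements hold:*

(a) *A rank-weighted pool has $H(u)=1-2u$ for all $0<u<1/2$ if and only if $W+C^2\le1$ and it is the probit pool with*

$$s^2=\frac{1-W-C^2}{W}.$$

*This pool minimizes the expected linear quantile score at every level among limiting rank-weighted pools. The bracketing region is exactly the region where $0<s<1$.*

(b) *Every $\alpha$-trimmed pool has $1-H(u)=u^{C^2/(1-W)+o(1)}$ as $u\to0$.*

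In the bracketing region, the exponent in part (b) is below one. A trimmed pool therefore understates the chance of extreme outcomes by an unbounded factor, regardless of the trimming level.

**Example 3.** GJL's Example 5 has $m=n=\lambda=w'=1$ and $\lambda'=4/3$. Then $W=1/2$ and $C^2=3/8$, so $s=1/2$. The weights $\Omega(u)=\Phi(2\Phi^{-1}(u))$ reproduce the true distribution in the limit. Every trimmed pool misses with probability $u^{3/4+o(1)}$, where the nominal probability is $2u$. □

### 3.2. Pools That Work Across Information Structures

Trimmed pools fail with normal data and can succeed with very skewed data. Probit pools with $0<s<1$ do the opposite, which gives our last result.

**Proposition 6.** *A rank-weighted pool must be the linear pool or the median in each of the following cases:*

(a) *For $n=1$, it is attainable with a normal likelihood and with a gamma likelihood of some shape $a<1/2$.*

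(b) *For some fixed $n$, it is attainable with a normal likelihood and with gamma likelihoods of every shape, and it does not overweight extreme forecasts, meaning that $\Omega(u)\le u$ for $u<1/2$.*

By Example 1, the linear pool and the median are attainable with all of these likelihoods for every $n$. They are therefore the only rank-weighted pools with that property.

## 4. Conclusion

We have asked which pools a crowd can make exactly right by following a common monotone reporting rule. With light-tailed data, trimming leaves an error that no such rule removes. With gamma data, exact trimming requires a shape below $1/3$. With normal data, probit weights remove the error, and their parameter follows from two quantities that GJL already use.

These results have limits. We have not quantified the error floor in Proposition 1, and GJL's examples suggest that it can be small. A firm that knows the model could also transform the pool after forming it, which we have not allowed. The common rule matters too. If the forecasters to be trimmed are assigned extreme reports on purpose, the trimmed pool becomes the linear pool of the others. Finally, we have not settled the two-parameter normal-gamma-normal structure, or the gamma case with $\alpha<\alpha_0<1/2$.

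## Appendix

**Proof of Proposition 1.** Suppose the expectation tends to zero along a sequence of crowd sizes with rules $K_k$. Write $t_i=Q_\theta(V_i)$, where the $V_i$ are independent uniform variables. Pass to a subsequence that converges almost everywhere. We can then fix a realization of $(V_i)$ for which $V_{(\lceil ku\rceil)}\to u$ for all $u\in(0,1)$ and

$$E_U\big[K_k(z\mid Q_\theta(V_{(\lceil kU\rceil)}))\big]\to F_\theta(z)\quad\text{for almost every }(z,\theta).$$

Along a further subsequence, $K_k(z'\mid t')$ has a limit $K_\infty(z'\mid t')$ for all rational $z'$ and rational $t'\in I$. Define

$$K(z\mid t)=\inf\{K_\infty(z'\mid t'):z'>z,\ t'<t\}.$$

This function is nondecreasing and right continuous in $z$, and it is nonincreasing in $t$. Take $z_1<z<z_2$ and $\theta_2<\theta<\theta_1$. By monotonicity, for every $u$,

$$\limsup_k K_k\big(z_1\mid Q_{\theta_1}(V_{(\lceil ku\rceil)})\big)\le K(z\mid Q_\theta(u))\le\liminf_k K_k\big(z_2\mid Q_{\theta_2}(V_{(\lceil ku\rceil)})\big).$$

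Fatou's lemma gives $F_{\theta_1}(z_1)\le E[K(z\mid Q_\theta(U))]\le F_{\theta_2}(z_2)$ for almost all such pairs. Letting both pairs tend to $(z,\theta)$ yields (1).

It remains to check that each $K(\cdot\mid t)$ is a proper cdf. If $K(\infty\mid t_0)<1$, the same is true for all $t\ge t_0$. This contradicts (1) at any $\theta$ with $Q_\theta(1/2)>t_0$. The argument at $-\infty$ is symmetric. Hence the pool is attainable. □

**Proof of Proposition 2.** The function $J$ tends to infinity at both ends of $\Theta$. At an infinite end it grows at least linearly, by strict convexity. At a finite end it diverges because $\Theta$ is open.

Suppose $\int e^{|y|^p}f_0<\infty$ with $p>1$. Young's inequality shows that $\Theta=\mathbb R$ and that $\kappa$ grows at most polynomially. By convexity, so does $|\kappa'|$, and (2) follows.

For the main claim, shift $y$ so that $\kappa'(0)=0$. Then $J=\kappa$ and $0\in I$. Suppose $K$ is exact for the $\alpha$-trimmed pool. We will construct a nonconstant test function and then show that exactness forces it to be constant.

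*Step 1: An integrated form of exactness.* The sample mean has density $p_\theta(t)g_0(t)$, where $p_\theta(t)=e^{n(\theta t-\kappa(\theta))}$ and $g_0$ is its density at $\theta=0$. Define $A(t)<B(t)$ by $G_{A(t)}(t)=1-\alpha$ and $G_{B(t)}(t)=\alpha$. Both are increasing homeomorphisms from $I$ onto $\Theta$. We often suppress the argument $t$. Equation (1) says that, for every Borel set $S$,

$$\int_I K(S\mid t)\,\mathbf 1\{A\le\theta\le B\}\,p_\theta(t)g_0(t)\,dt=(1-2\alpha)P_\theta(S),\tag{3}$$

where $P_\theta(S)=\int_Sf_\theta$. For a locally bounded Borel function $\Pi$ on $\Theta$, let

$$(T\Pi)(t)=\Pi(B)p_B-\Pi(A)p_A-\int_A^B\Pi(\theta)\,\partial_\theta p_\theta\,d\theta.$$

If $\Pi$ is smooth, then $T\Pi=\int_A^B\Pi'p_\theta\,d\theta$. For smooth $\Pi$ with compact support, integrating (3) against $\Pi'$ therefore gives

$$\int_I K(S\mid t)(T\Pi)(t)g_0(t)\,dt=-(1-2\alpha)\int_\Theta\Pi(\theta)\,\partial_\theta P_\theta(S)\,d\theta.\tag{4}$$

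Both sides are continuous under bounded pointwise convergence of functions supported in a fixed compact subset of $\Theta$. By the monotone class theorem, (4) holds for every bounded Borel $\Pi$ with compact support.

*Step 2: A bound within each window.* Put $r(\theta)=\sqrt{n/\alpha}\int_0^\theta\sqrt{\kappa''}$. If $A\le\theta\le B$, the sample mean has probability at least $\alpha$ on each side of $t$. Chebyshev's inequality gives $|t-\kappa'(\theta)|\le\sqrt{\kappa''(\theta)/(n\alpha)}$, so $|\partial_\theta\log p_\theta|\le r'(\theta)$. Consequently, for $\eta\in[A,B]$,

$$e^{2r(A)}p_A+\int_A^\eta e^{2r(\theta)}|\partial_\theta p_\theta|\,d\theta\le p_\eta e^{r(\eta)}\Big(e^{r(A)}+\int_A^\eta e^{r}r'\,d\theta\Big)=e^{2r(\eta)}p_\eta.\tag{5}$$

In the same way,

$$e^{-2r(B)}p_B+\int_\eta^B e^{-2r(\theta)}|\partial_\theta p_\theta|\,d\theta\le e^{-2r(\eta)}p_\eta.\tag{6}$$

*Step 3: A nonconstant solution of $T\Pi=0$.* The map $B\circ A^{-1}$ is an increasing homeomorphism of $\Theta$ that moves every point up. Let $(\theta_j)_{j\in\mathbb Z}$ be the orbit of $\theta_0=0$. Because the map has no fixed point, the orbit tends to the two ends of $\Theta$.

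On $[\theta_0,\theta_1)$, choose a Borel function $\Pi$ that is not almost everywhere constant and satisfies $|\Pi|\le e^{-2r(\theta_1)}$. On this interval, both $|\Pi|\le e^{2r}$ and $|\Pi|\le e^{-2r}$ hold.

Extend $\Pi$ successively to $[\theta_j,\theta_{j+1})$ for $j=1,2,\dots$ by solving

$$\Pi(B)=\frac1{p_B}\Big(\Pi(A)p_A+\int_A^B\Pi\,\partial_\theta p_\theta\,d\theta\Big).$$

When $B\in[\theta_j,\theta_{j+1})$, the point $A$ lies in the preceding interval, where $\Pi$ is known. This is a linear Volterra equation of the second kind with a bounded kernel on a bounded interval. Its Picard iterates, started from zero, converge uniformly. By (5) with $\eta=B$, every iterate satisfies $|\Pi|\le e^{2r}$.

Extend $\Pi$ below zero in the same way, solving for $\Pi(A)$ and using (6) with $\eta=A$. The forward steps cover all $t$ with $A(t)\ge0$, and the backward steps cover all $t$ with $A(t)<0$. We obtain $T\Pi=0$ on $I$ and $|\Pi|\le e^{2|r|}$ on $\Theta$.

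*Step 4: Truncation.* For $j\ge2$, let $\Pi_j=\Pi\,\mathbf 1_{(\theta_{-j},\theta_j)}$. Then $T\Pi_j(t)=0$ unless $[A,B]$ contains $\theta_j$ or $\theta_{-j}$. In the first case, (5) gives $|T\Pi_j|\le e^{2r(\theta_j)}p_{\theta_j}$. In the second, (6) gives $|T\Pi_j|\le e^{-2r(\theta_{-j})}p_{\theta_{-j}}$. Apply (4) to $\Pi_j$, and use (3) at $\theta_j$ and $\theta_{-j}$:

$$\Big|\int_{\theta_{-j}}^{\theta_j}\Pi(\theta)\,\partial_\theta P_\theta(S)\,d\theta\Big|\le e^{2|r(\theta_j)|}P_{\theta_j}(S)+e^{2|r(\theta_{-j})|}P_{\theta_{-j}}(S).\tag{7}$$

*Step 5: The contradiction.* For $\theta>\theta_1$, the Cauchy–Schwarz inequality and (2) give

$$\Big(\int_{\theta_1}^\theta\sqrt{\kappa''}\Big)^2\le\int_{\theta_1}^\theta\frac{\kappa''}{\kappa'}\int_{\theta_1}^\theta\kappa'\le\kappa(\theta)\log\frac{\kappa'(\theta)}{\kappa'(\theta_1)}=o(\kappa(\theta)^2).$$

The lower end is symmetric, so $|r|=o(\kappa)$ at both ends.

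Choose $\varepsilon>0$ with $[-\varepsilon,\varepsilon]\subset I$ and $\varepsilon|\theta|\le\kappa(\theta)/4$ near both ends of $\Theta$. For $S\subset[-\varepsilon,\varepsilon]$, we have $P_\theta(S)\le e^{-3\kappa(\theta)/4}$ near the ends. The right side of (7) thus tends to zero. Also, $|\Pi|(1+|\kappa'|)e^{\varepsilon|\theta|-\kappa}$ is at most $e^{-\kappa/2}$ near the ends, so it is integrable. It follows that

$$\Xi(z)=\int_\Theta\Pi(\theta)\big(z-\kappa'(\theta)\big)e^{\theta z-\kappa(\theta)}\,d\theta$$

is analytic for $|\operatorname{Re}z|<\varepsilon$, and that $\int_S\Xi f_0=0$ for every such $S$. Because $f_0>0$ on $[-\varepsilon,\varepsilon]$, the function $\Xi$ vanishes identically.

On the imaginary axis, $\Xi$ is the Fourier transform of the distribution $-(\Pi e^{-\kappa})'-\kappa'\Pi e^{-\kappa}$, with the functions extended by zero outside $\Theta$. On $\Theta$, this distribution equals $-\Pi'e^{-\kappa}$. Hence $\Pi$ is almost everywhere constant, contrary to its construction. □

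The next lemma is Boll's (1955) reduction. We include the usual averaging argument for completeness.

**Lemma 1.** (a) *With a normal likelihood, a pool is attainable if and only if $Z\overset d=\Phi^{-1}(U)/\sqrt n+\zeta$ for some $\zeta$ independent of $U$.*

(b) *With a gamma likelihood, let $q$ be the quantile function of $Y_{na}$. A pool is attainable if and only if $Y_a\overset d=q(U)\,\zeta$ for some $\zeta>0$ independent of $U$.*

**Proof.** Given $\zeta$, report the distribution of $t+\zeta/\sqrt\lambda$ in case (a) and of $nt\zeta$ in case (b). These rules are monotone and exact.

For the converse, rescale in case (a) and take logarithms in case (b). In the latter case, monotonicity and (1) force $K(0\mid t)=0$ for all $t$, so logarithms are defined. In both cases we obtain a kernel that maps the law of $\vartheta+X$ to the law of $\vartheta+X'$ for every real $\vartheta$. We must show that the law of $X$ is a convolution factor of the law of $X'$.

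Let $\vartheta$ be uniform on $[-N,N]$ and independent of $X$. Draw $y$ from the kernel at $\vartheta+X$. Then $X+(y-\vartheta-X)$ has the law of $X'$. The total variation distance between the laws of $(X,\vartheta+X)$ and $(X,\vartheta)$ is at most $E\min(1,|X|/(2N))$, which tends to zero.

Hence $X+\zeta_N$ converges in law to $X'$, where $\zeta_N=y'-\vartheta$ and $y'$ is drawn from the kernel at $\vartheta$, independently of $X$. The sequence $\zeta_N$ is tight, and any weak limit is the required factor. □

**Lemma 2.** *Let $\nu>0$ and $0<\alpha<1/2$. Let $x_1$, $M$, and $x_2$ be the $\alpha$, $1/2$, and $1-\alpha$ quantiles of $Y_\nu$. Then*

$$\Lambda:=\frac{x_2-x_1}{\log(x_2/x_1)}>M.$$

**Proof.** Put $h=\frac12\log(x_2/x_1)$. A direct calculation gives

$$\frac{x_2-\Lambda}{\Lambda-x_1}=e^{2\psi(h)},\qquad\psi(h)=\operatorname{artanh}(\coth h-1/h).$$

We first show that $\gamma(h)=\psi(h)/h$ is positive and has a negative derivative for $h>0$. The function $\psi$ is smooth, odd, and increasing, and it satisfies $h\psi'=h-\sinh2\psi$. Differentiating twice gives

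$$h\psi'''=-2(1+\cosh2\psi)\psi''-4(\psi')^2\sinh2\psi.$$

Thus $\psi'''<0$ at every $h>0$ where $\psi''\ge0$. If $\psi''(h_0)\ge0$ for some $h_0>0$, then $\psi''$ is positive and decreasing throughout $(0,h_0)$. This contradicts $\psi''(0)=0$. So $\psi''<0$, and therefore $\gamma'<0$. (The resulting bound $\gamma<1/3$ is Karamata's classical inequality for the logarithmic mean.)

Now regard all quantities as functions of $\beta=1/2-\alpha$, and let $d=\nu-\Lambda$. As $\beta\to0$, we have $d\to\nu-M$. As $\beta\to1/2$, we have $x_2\sim\log(1/\alpha)$ and $\log(1/x_1)\sim\nu^{-1}\log(1/\alpha)$, so $d\to0$.

Let $\chi(x)=x^\nu e^{-x}/\Gamma(\nu)$. Then $(\log x_2)'=1/\chi(x_2)$ and $(\log x_1)'=-1/\chi(x_1)$. In particular, $h'>0$. Moreover,

$$2h\Lambda'=\frac{x_2-\Lambda}{\chi(x_2)}-\frac{\Lambda-x_1}{\chi(x_1)},\qquad\frac{\chi(x_2)}{\chi(x_1)}=e^{2hd}.$$

Hence $d'$ has the sign of $d-\gamma(h)$.

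Suppose $d\ge\gamma(h)$ at some $\beta$. Because $\gamma(h)$ has a negative derivative in $\beta$, this inequality persists for all larger $\beta$. Then $d$ is positive and nondecreasing from that point on, which contradicts $d\to0$. So $d'<0$ everywhere, and $d<\nu-M$. □

**Proof of Proposition 3.** Let $\nu=na$, and define $x_1$, $M$, $x_2$, and $\Lambda$ as in Lemma 2. Put $\Delta=\log(x_2/x_1)$. For the trimmed pool, $\xi=q(U)$ is distributed as $Y_\nu$ conditioned on $[x_1,x_2]$.

For statement (a), the condition $\alpha\ge\alpha_0$ means that $x_2\le\nu-a$. The variable $V=\log(x_2/\xi)$ has density proportional to $e^{-ax}w(x)$ for $x\ge0$, where

$$w(x)=\exp\big(-(\nu-a)x+x_2(1-e^{-x})\big)\,\mathbf 1\{x<\Delta\}.$$

Because $x_2\le\nu-a$, the function $w$ is nonincreasing, with $w(0)=1$. It is therefore the survival function of a probability distribution on $(0,\Delta]$. Let $\rho$ be that distribution's renewal measure, including the unit mass at zero. Conditioning on the last renewal at or before $x$ gives

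$$\int_{[0,x]}w(x-x')\,\rho(dx')=1\quad\text{for all }x\ge0.$$

Multiply this identity by $e^{-ax}$. Integrating over $x$ shows that $e^{-ax'}\rho(dx')$ is a finite measure. Let $V'$ have this measure, normalized, as its law, and take it independent of $V$. The identity then says that $V+V'$ is exponential with rate $a$. Equivalently, $e^{-V-V'}$ is $\mathrm{Beta}(a,1)$.

With $Y_{a+1}$ independent of both variables, the beta–gamma identity gives

$$Y_a\overset d=Y_{a+1}e^{-V-V'}=\xi\cdot\frac{Y_{a+1}e^{-V'}}{x_2}.$$

By Lemma 1, reporting the distribution of $nt\,Y_{a+1}e^{-V'}/x_2$ is exact.

For statement (b), suppose $Y_a\overset d=\xi\zeta$ as in Lemma 1. Because $\xi$ is bounded away from zero and infinity, $E[\zeta^\tau]$ is finite for real $\tau>-a$. Hence

$$E[\xi^\tau]\,E[\zeta^\tau]=\Gamma(a+\tau)/\Gamma(a)\quad\text{for }\operatorname{Re}\tau>-a.$$

The gamma function has no zeros, so $E[\xi^\tau]$ has none in this half-plane.

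Let $d=\nu-\Lambda$ and $\tau=z-d$. Up to a nonvanishing factor, $E[\xi^\tau]$ equals $\int_0^\Delta e^{zx}\omega(x)\,dx$, where $\omega(x)=\exp(\Lambda x-x_1(e^x-1))$. By the definition of $\Lambda$, we have $\omega(0)=\omega(\Delta)=1$. Integrating by parts twice gives

$$z\int_0^\Delta e^{zx}\omega(x)\,dx=e^{z\Delta}-1+O(1/|z|)$$

uniformly for bounded $\operatorname{Re}z$. By Rouché's theorem, for any small fixed radius, the disk around $2\pi ij/\Delta$ contains a zero once the integer $j$ is large. Thus $E[\xi^\tau]$ has zeros with real parts arbitrarily close to $-d$, which forces $d\ge a$.

Lemma 2 now gives $\nu-M>d\ge a$. So $M<(n-1)a$, which means that $\alpha_0<1/2$.

For statement (c), note that $\alpha_0<1/2$ if and only if $\nu-M>a$. The gap $\nu-M$ is less than $1/3$ for every $\nu>0$, and it tends to $1/3$ as $\nu\to\infty$ (Chen and Rubin 1986, Berg and Pedersen 2006). Both claims follow. □

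**Proof of Proposition 4.** Cramér's (1936) theorem states that independent summands of a normal variable are normal or constant. By Lemma 1 and the symmetry of $U$, attainability therefore implies that $\Phi^{-1}(U)\overset d=sZ$ with $s^2/n\le1$. Conversely, for such $s$, the variable $Q_\theta(U)$ is normal with mean $\mu$ and variance $s^2/(n\lambda)$. The stated rule then satisfies (1).

For $s>0$, a bounded function is determined almost everywhere by its convolution with a normal density. Applying this to $K(z\mid\cdot)$ for each rational $z$ gives uniqueness. For $s=0$, equation (1) specifies $K$ directly. □

**Proof of Proposition 5.** Let $\tilde\mu=(1-w')\mu_0+w'\mu$. The limiting pool is the distribution of $\tilde\mu+X$, where

$$X=\sqrt D\,\Phi^{-1}(U)+Z/\sqrt{\lambda'}$$

and $Z$ is independent of $U$. The cdf $\Psi$ of $X$ is symmetric, continuous, and strictly increasing. Averaged over the prior, $y-\tilde\mu$ is normal with mean zero and variance $v$. Hence

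$$1-H(u)=2\Phi\big(\Psi^{-1}(u)/\sqrt v\big).$$

For statement (a), all hit rates are correct if and only if $X$ is normal with variance $v$. By Cramér's theorem, this happens if and only if $\Phi^{-1}(U)\overset d=sZ$ and $Ds^2+1/\lambda'=v$. Dividing by $v+D$ gives $Ws^2+C^2=1-W$. The stated formula and the description of the bracketing region follow.

Any limiting rank-weighted pool has $u$-quantile $\tilde\mu+\Psi^{-1}(u)$. Its expected quantile score is smallest when $\Psi^{-1}(u)$ is the $u$-quantile of $y-\tilde\mu$, as it is for this probit pool.

For statement (b), $\Phi^{-1}(U)$ is bounded, so $\Psi^{-1}(u)=\Phi^{-1}(u)/\sqrt{\lambda'}+O(1)$. Therefore $1-H(u)=u^{1/(\lambda'v)+o(1)}$, and $1/(\lambda'v)=C^2/(1-W)$. □

**Proof of Proposition 6.** By Proposition 4, the pool is a probit pool. In case (a), we have $s\le\sqrt n=1$. In case (b), the condition on $\Omega$ gives $s\le1$. Suppose $0<s<1$, and let $c=1/s^2>1$. Write $\asymp$ when a ratio is bounded above and below by positive constants.

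The normal tail estimate gives $\Pr(U>1-\varepsilon)\asymp\varepsilon^c(\log(1/\varepsilon))^{(c-1)/2}$ as $\varepsilon\to0$. Substitute $\varepsilon=\Pr(Y_{na}>x)\asymp x^{na-1}e^{-x}$. For $\xi=q(U)$, we obtain

$$\Pr(\xi>x)\asymp x^{b-1}e^{-cx}\quad\text{as }x\to\infty,\qquad b=c\big(na-\tfrac12\big)+\tfrac12.$$

Suppose $Y_a\overset d=\xi\zeta$ as in Lemma 1. If $\Pr(\zeta>c')>0$ for some $c'>c$, then $\Pr(Y_a>x)\ge\Pr(\zeta>c')\Pr(\xi>x/c')$. The right side decays at the exponential rate $c/c'<1$, which is impossible. So $\zeta\le c$ almost surely, and

$$x^{a-1}e^{-x}\asymp\Pr(Y_a>x)\le\Pr(\xi>x/c)\asymp x^{b-1}e^{-x}.$$

Thus $a\le b$, or equivalently

$$a\ge\frac{c-1}{2(cn-1)}.$$

For $n=1$, this says that $a\ge1/2$, contrary to (a). For any $n$, it fails when $a$ is small, contrary to (b). Hence $s=0$ or $s=1$. □
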